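\documentclass[10pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\Ybar}{\overline{Y}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Dir}{Dir}

\title[Exact Representation by Simplicial Mixture Models]
{Exact Representation of Distributions by Simplicial Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

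\begin{document}

\begin{abstract}
Simplicial mixture models on a fixed set of vertices approximate every distribution on their convex hull. We ask which distributions they represent exactly. For models with positive weights we answer this in every dimension and for every vertex set. The density must be a piecewise polynomial whose algebraic vertices are among the given ones, and its tangent at each point must be a positive combination of the tangent cones of the simplices through that point. It follows that in the plane such a density has a unique smallest vertex set, whereas in three dimensions an indispensable vertex may be free to move in an open set. For step densities the same local test separates exponential from polynomial convergence as the dimension of the simplices grows.
\end{abstract}

\maketitle

\section{Introduction}
When the parameters of a model are to be interpreted, it matters which features of a distribution force them. The simplicial mixture models of Griffin~\cite{griffin} describe a random vector $X=VZ$, where the columns of $V$ are vertices in $\R^n$ and $Z$ is drawn from a mixture of simplices. The vertices are interpreted as endmembers and $Z$ as mixing coefficients. A distinctive feature is that a simplex may repeat a vertex. Griffin shows that these degenerate simplices make the models of dimension $k$ a nested family, and that their union is weakly dense in the distributions on the convex hull. So weak approximation detects nothing about the vertices except their hull.

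This suggests a question: which distributions are \emph{exactly} simplicial mixture models on a given vertex set, for some $k$? Put differently, when can repeating old vertices take the place of adding new ones?

With $n+1$ vertices there is a classical answer. By P\'olya's theorem~\cite{polya}, every strictly positive polynomial density on the simplex occurs. With more vertices the simplices overlap, and the densities are piecewise polynomials with jumps. Signed combinations of overlapping simplices are well understood~\cite{abr,gpss}, and one might guess that strict positivity is again all that must be added. We find that this is true for almost every vertex set in the plane. It is false for every set of at least $n+8$ points in general position in $\R^n$ when $n\geq3$.

The correct condition is local. Magnify the density about a point until it becomes constant along rays. The result must be a positive combination of the magnified simplices. Our main result, Theorem~\ref{thm_main}, says that nothing more is required: the combinations found at different points need not be compatible, because degenerate simplices can glue them together. For example, Sch\"onhardt's polyhedron contains no tetrahedron on its own six vertices. Yet after a uniform background of any weight $\eps>0$ is added, its uniform distribution is exactly a model on those vertices, and the least possible $k$ has order $\log(1/\eps)$.

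Section~\ref{section_def} sets up the local test and Section~\ref{section_applications} applies it, first in the plane and then in higher dimensions. Section~\ref{section_main} proves the representation theorem and states two further results, on rates of convergence and on the latent variable $Z$. Section~\ref{section_discussion} relates these to earlier work and Section~\ref{section_final} concludes. The rates are derived in Appendix~\ref{section_rates} and the result on $Z$ in Appendix~\ref{section_latent}.

\section{Simplicial Mixtures and their Tangents}
\label{section_def}
Let $V=\{v_1,\dots,v_m\}$ be distinct points which affinely span $\R^n$. We also write $V$ for the matrix with these columns. Let $P=\conv V$ and let $\cT$ be the set of closed $n$-dimensional simplices with vertices in $V$. The hyperplanes spanned by $V$ cut $P$ into relatively open convex \emph{cells}, and we call those of dimension $n$ \emph{open cells}. Functions that agree almost everywhere are identified.

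Following~\cite{griffin}, the set $A_k(m)$ of combinatorial $k$-simplices consists of the vectors $\alpha\in\mathbb{Z}_{\geq0}^m$ with sum $|\alpha|=k+1$. The random vector $U_\alpha$ has the Dirichlet law $\Dir(\alpha)$ on the face of the probability simplex $\Delta^{m-1}$ given by the support of $\alpha$. A \emph{simplicial mixture model} is $X=VZ$, where $Z$ is a mixture of the $U_\alpha$, $\alpha\in A_k(m)$, with weights $p_\alpha$. We call $\alpha$ \emph{spanning} if the vertices in its support affinely span $\R^n$. In that case $VU_\alpha$ has a density $M_\alpha$, known as a simplex spline.

\begin{definition}
Let $\cC_k$ be the cone of non-negative combinations of the $M_\alpha$ with $\alpha\in A_k(m)$ spanning, and let $\cC=\bigcup_{k\geq n}\cC_k$. A function is a \emph{full mixture on $V$} if for some $k\geq n$ it is such a combination with every coefficient strictly positive.
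\end{definition}

\begin{remark}
Restricting to densities loses nothing. The law of any model is uniquely a sum, over the affine subspaces $F$ spanned by vertices, of measures with a density on $F$. The models with all $p_\alpha>0$ are described by applying our theorem to each vertex set $V\cap F$.
\end{remark}

Since $z_i\Dir(\alpha)=\frac{\alpha_i}{|\alpha|}\Dir(\alpha+e_i)$ as measures, every affine function $\ell$ satisfies
\begin{equation}\label{eq_raise}
  \ell\,M_\alpha=\sum_i\frac{\alpha_i}{|\alpha|}\,\ell(v_i)\,M_{\alpha+e_i}.
\end{equation}
So $\ell\,\cC_k\subseteq\cC_{k+1}$ if $\ell\geq0$ on $P$. The case $\ell=1$ is the nesting observed in~\cite{griffin}. The smallest cone $\cC_n$ is generated by the indicator functions $\one_T$, $T\in\cT$. Each $T$ belongs to a triangulation of $P$, obtained by placing the other vertices one at a time. Averaging these triangulations gives
\begin{equation}\label{eq_unit}
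  \one_P=\sum_{T\in\cT}w_T\one_T\qquad\text{with all }w_T>0.
\end{equation}

If $\lambda$ denotes the barycentric coordinates of $T$, the Bernstein polynomials of degree $d$ are $B^T_\beta=\binom d\beta\lambda^\beta$, $|\beta|=d$. They sum to~$1$, and $B^T_\beta\one_T$ is a positive multiple of a generator of $\cC_{n+d}$. P\'olya's theorem~\cite{polya} states that a polynomial $q$ which is strictly positive on $T$ has positive coefficients in this basis for all large $d$. In particular $q\one_T\in\cC$.

Next we describe the linear constraints. A \emph{step function} is a finite linear combination of indicator functions of convex polytopes, and a \emph{piecewise polynomial} is such a combination with polynomial coefficients. The \emph{tangent} of a piecewise polynomial $f$ at $x$ is the function
\[
  \tau_xf(y)=\lim_{t\downarrow0}f(x+ty).
\]
Thus $\tau_x\one_T$ is the indicator of the tangent cone of $T$ at $x$, or zero if $x\notin T$, and $\tau_x(q\one_T)=q(x)\tau_x\one_T$. Put
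\[
  \cS=\Bigl\{\sum_{T\in\cT}a_T\one_T : a_T\in\R\Bigr\},\qquad
  \cL=\Bigl\{\sum_{T\in\cT}q_T\one_T : q_T\text{ polynomials}\Bigr\}.
\]
A point $x$ is an \emph{algebraic vertex} of a step function $g$ if $\tau_xg$ is not a linear combination of indicators of polyhedral cones that are unions of parallel lines. Akopyan, B\'ar\'any and Robins~\cite[Theorem~$1'$]{abr} prove that $g\in\cS$ if and only if $V$ contains the algebraic vertices of $g$. A piecewise polynomial is uniquely a finite sum $f=\sum_\beta y^\beta g_\beta$ of monomials times step functions, and we define its algebraic vertices to be those of all the $g_\beta$. Then $f\in\cL$ if and only if $V$ contains the algebraic vertices of $f$.

\begin{definition}
For $x\in P$ let $K_x$ be the cone of non-negative combinations of the functions $\tau_x\one_T$ with $x\in T\in\cT$. Let $K_x^\circ$ be its relative interior, which consists of the combinations with all coefficients positive. We call $x$ an \emph{obstruction} of $f$ if $\tau_xf\notin K_x$.
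\end{definition}

The cone $K_x$ is closed, and its generators depend only on the cell containing $x$. Testing membership is a linear programme which does not involve $k$. By~\eqref{eq_unit},
\begin{equation}\label{eq_interior}
  K_x^\circ=\bigcup_{\eps>0}\,(\eps\,\tau_x\one_P+K_x).
\end{equation}
We say that $f$ is \emph{positive on $P$} if it vanishes outside $P$ and is bounded below by a positive constant on $P$.

\begin{remark}\label{rem_bump}
Suppose that $g\in\cS$ has an obstruction at $x$ although $\tau_xg\geq0$. Then $g\geq0$ near $x$. So for small $\eps>0$ and large $R$, the function $g+(\eps+R|y-x|^2)\one_P\in\cL$ is positive on $P$ and still has an obstruction at $x$.
\end{remark}

\section{Example applications}
\label{section_applications}
Theorem~\ref{thm_main} says that $f\in\cL$ is a full mixture exactly when $\tau_xf\in K_x^\circ$ for all $x\in P$, and that a function with an obstruction is not even a uniform limit of mixtures. Its proof does not depend on this section. Here we use it to decide which vertices a density needs.

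\subsection{The vertices of a planar density}
\label{section_plane}
Let $n=2$ and $f\in\cL$. An \emph{edge} is a segment between two points of $V$. A \emph{triple point} is a point not in $V$ which lies on edges of three different directions; it is necessarily interior to $P$.

If $x\in V$, the rays from $x$ to the other vertices cut the tangent cone of $P$ into sectors of angle less than $\pi$. Each is the tangent cone of a triangle, and $\tau_xf$ is constant on each. If $x\in\partial P\setminus V$, all triangles containing $x$ have the same tangent cone. In both cases $\tau_xf\geq0$ implies $\tau_xf\in K_x$. By~\eqref{eq_interior}, if $f$ is positive on $P$ then $\tau_xf\in K_x^\circ$.

At any other point of $P$, the cone $K_x$ is generated by the constant $1$ and the half-planes on both sides of each edge through $x$. There is a unique expression
\begin{equation}\label{eq_normal}
  \tau_xf=c_x(f)+\sum_ja_j\one_{H_j},\qquad a_j>0,
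\end{equation}
with half-planes $H_j$ whose boundary lines are distinct. The sum records the jumps of $\tau_xf$, so the constant $c_x(f)$ does not depend on $V$. Two opposite half-planes add up to~$1$. Hence $\tau_xf\in K_x$ if and only if $c_x(f)\geq0$, and $\tau_xf\in K_x^\circ$ if and only if $c_x(f)>0$. If $x$ is not a triple point there are at most two half-planes, they do not cover the plane, and $c_x(f)$ is the minimum of $\tau_xf$.

\begin{proposition}\label{prop_plane}
Let $n=2$.
\begin{enumerate}
\item If $V$ has no triple point, then every $f\in\cL$ which is positive on $P$ is a full mixture. If $V$ has a triple point, then some such $f$ is not in $\cC$.
\item Let $f$ be any piecewise polynomial which is positive on a convex polygon $P$. There is a finite set $V(f)$ such that $f$ is a full mixture on $V$ if and only if $V(f)\subseteq V\subseteq P$.
\end{enumerate}
\end{proposition}
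\begin{proof}
The first claim follows from the discussion above. At a triple point $x$, choose sides of three of the edges so that the inner normals are positively dependent. These half-planes cover the plane, and they are the tangent cones of triangles $T_1,T_2,T_3$. So $g=\one_{T_1}+\one_{T_2}+\one_{T_3}-\one_P$ has $\tau_xg\geq0$ and $c_x(g)=-1$. Apply Remark~\ref{rem_bump}.

For (2), let $V_0$ be the set of algebraic vertices of $f$. It lies in $P$ and its hull contains the support of $f$, so $\conv V_0=P$. Let $V_1$ be the set of interior points $x\notin V_0$ with $c_x(f)\leq0$. These are triple points of $V_0$, so $V_1$ is finite. If $f$ is a full mixture on $V$ then $V_0\subseteq V\subseteq P$. For such a set $V$, the condition $\tau_xf\in K_x^\circ$ fails precisely on $V_1\setminus V$. So we may take $V(f)=V_0\cup V_1$.
\end{proof}

For example, cut a regular hexagon $P$ into six triangles about its centre, and let $g$ be the indicator of three alternate triangles. Then $g+\one_P$ is the sum of three halves of the hexagon. At the centre $f=g+\eps\one_P$ has $c_x(f)=\eps-1$. So the centre is never an algebraic vertex, but it belongs to $V(f)$ when $0<\eps\leq1$.

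For a second example let $V$ be the vertices of a convex pentagon in anticlockwise order, and let $g$ be the winding number of the pentagram $v_1v_3v_5v_2v_4$. It equals $2$ on the central cell, $1$ on the five tips and $0$ on the five cells along the sides. For any point $w$ it is the signed sum of the triangles $[w,v_i,v_{i+2}]$. Taking $w=v_1$ shows that $g\in\cS$, and for $w$ in the central cell all signs are positive. Each $T\in\cT$ has a side in common with the pentagon and contains the cell along that side. Therefore
\begin{equation}\label{eq_pentagon}
  h(\text{central cell})\leq\sum h(\text{side cells})\qquad\text{for all }h\in\cC_2.
\end{equation}
It follows that $g+\eps\one_P\notin\cC_2$ for $\eps<\frac12$. But there is no triple point, so $g+\eps\one_P$ is a full mixture for every $\eps>0$. Here degenerate simplices do the work of the extra vertex $w$.

\subsection{Hidden endmembers in higher dimensions}
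\label{section_space}
Sch\"onhardt's polyhedron $Q\subset\R^3$~\cite{schonhardt} has six vertices in convex position and eight triangular faces, four at each vertex. It contains no tetrahedron on its vertex set $V$. Taking signed pyramids from one vertex over the faces shows that $\one_Q\in\cS$.

This function has no obstruction. At an interior point its tangent is $\tau_x\one_P$. At a point inside a face, it is the tangent of a tetrahedron built on that face. At a point inside an edge it is a wedge, which the half-planes through the other vertices cut into tangent cones of tetrahedra. At a vertex it is the cone over a simple quadrilateral, which a diagonal cuts into two triangles. So $\one_Q+\eps\one_P$ is a full mixture on $V$ for every $\eps>0$. For this example and for the pentagram, Theorem~\ref{thm_rates}(1) shows that the least possible $k$ has order $\log(1/\eps)$.

The reason that three dimensions differ from two is that magnification removes the effect of degenerate simplices. Let $P$ be a pyramid with apex $a$ over a regular pentagon. Extend the pentagram function $g$ to a function $G$ on $P$ which is constant along segments from $a$, and put
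\[
  f=G+\eps\one_P,\qquad0<\eps<\tfrac12.
\]
A model with density proportional to $f$ must use the six corners of its support. These do not suffice, since the generators of $K_a$ are the cones over the triangles of the base, and so $a$ is an obstruction by~\eqref{eq_pentagon}.

On the other hand $a$ is the only obstruction of $G$. Indeed, let $x\neq a$ lie on the segment from $a$ to a point $x'$ of the base. By Lemma~\ref{lem_extend} below, $g$ is a combination of triangles in which those containing $x'$ have non-negative coefficients, and we take pyramids over them. Now add any vertex $w$ inside the open pyramid over the central cell. Then $\tau_aG$ is the sum of the tangents of the five tetrahedra $[a,w,v_i,v_{i+2}]$, so $f$ is a full mixture.

Thus \emph{$f$ needs exactly seven vertices, and the seventh can be anywhere in an open set}. No amount of data can locate this endmember, even among full models with the least number of vertices. The next result shows that obstructions of positive densities do not depend on special position.

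\begin{proposition}
Let $n\geq3$ and $m\geq n+8$, and suppose that no $n+1$ vertices lie on a hyperplane. Then some $f\in\cL$ is positive on $P$ but is not a uniform limit of elements of $\cC$.
\end{proposition}
\begin{proof}
Let $x$ be in the relative interior of a face $F$ of $P$ of dimension $n-3$. A simplex $T\in\cT$ contains $x$ if and only if it has $F$ as a face. Projection along $F$ sends the remaining $m-n+2\geq10$ vertices into an open half-space of $\R^3$. Rescale their images to lie in a plane, where no three are collinear. This identifies $K_x$ with the cone generated by the triangles of a planar point set.

By a theorem of Harborth~\cite{harborth}, such a set of at least ten points includes the vertices of a convex pentagon containing no further point of the set. Its pentagram function is a non-negative signed combination of triangles, but its support contains none of the triangles. Replacing each triangle by the corresponding simplex gives $g\in\cS$ with $\tau_xg\geq0$ and $\tau_xg\notin K_x$. Apply Remark~\ref{rem_bump}.
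\end{proof}

\section{The representation theorem}
\label{section_main}
The proof rests on two lemmas. The first shows that degenerate simplices produce no new tangents. The second shows that every linear relation among tangent cones comes from a relation among whole simplices.

We use Micchelli's recurrence~\cite{micchelli}. Let $\alpha\in A_k(m)$ be spanning, with $k>n$. Let $\lambda_i$ be the barycentric coordinates of any $T\in\cT$ whose vertices are in the support of $\alpha$. Then almost everywhere on $\R^n$
\begin{equation}\label{eq_micchelli}
  M_\alpha=\frac k{k-n}\sum_i\lambda_i\,M_{\alpha-e_i},
\end{equation}
where the sum is over the vertices of $T$ for which $\alpha-e_i$ is spanning.

\begin{lemma}\label{lem_necessary}
Let $h\in\cC_k$. Then $h\in\cL$ and $h$ has no obstruction. On each open cell $\gamma$, it is a non-negative combination of products of $k-n$ affine functions that are non-negative on $\gamma$.
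\end{lemma}
\begin{proof}
We may take $h=M_\alpha$ and use induction on $k$, the case $k=n$ being clear. Equation~\eqref{eq_micchelli} gives $M_\alpha\in\cL$. If $x$ is outside the hull of the support of $\alpha$ then $\tau_xM_\alpha=0$. Otherwise choose $T$ to contain $x$, so that $\tau_xM_\alpha$ is a non-negative combination of the $\tau_xM_{\alpha-e_i}$. Likewise either $M_\alpha$ vanishes on $\gamma$, or we can choose $T$ to contain $\gamma$.
\end{proof}

Write $N=\{u\in\R^\cT:\sum_Tu_T\one_T=0\}$ for the space of relations.

\begin{lemma}\label{lem_extend}
If $\sum_{T\ni x}u_T\,\tau_x\one_T=0$, then $(u_T)_{T\ni x}$ extends to an element of $N$. Consequently, if $x$ is not an obstruction of $g\in\cS$, then $g=\sum_Ta_T\one_T$ with $a_T\geq0$ for all $T\ni x$.
\end{lemma}
\begin{proof}
By a \emph{flat} we mean an affine subspace which contains $x$ and is spanned by points of $V$. Orient each flat. For a flat $F$ of dimension $d$, consider the abstract simplex on $V\cap F$, and its subcomplex $D_F$ of subsets whose hull misses $x$. Let $\sC(F)$ be the relative chain complex with real coefficients. Its basis consists of the oriented subsets $\sigma\subseteq V\cap F$ with $x\in\conv\sigma$.

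Define a linear map $\deg_F$ from $d$-chains to functions on $F-x$, taken almost everywhere. It sends $\sigma$ to $\pm\tau_x\one_{\conv\sigma}$, according to orientation, if $\sigma$ spans $F$, and to zero otherwise. For any $d+2$ points of $F$, the signed indicators of the simplices in their boundary sum to zero, by Stokes' theorem. So $\deg_F$ vanishes on boundaries.

\emph{Step 1: $H_i(\sC(F))=0$ for $i>d$, and $\deg_F$ is injective on $H_d(\sC(F))$.}
This is clear for $d=0$. For $d\geq1$ we have $H_i(\sC(F))=\widetilde H_{i-1}(D_F)$. By the separation theorem, $D_F$ is the nerve of the open half-spaces
\[
  \{\xi\in F-x:\langle\xi,v-x\rangle>0\},\qquad v\in(V\cap F)\setminus\{x\}.
\]
By the nerve theorem it is homotopy equivalent to their union, and hence to a non-empty open subset of the sphere $S^{d-1}$. Its reduced homology therefore vanishes in degrees at least $d$, and also in degree $d-1$ unless the subset is the whole sphere. In that case $x$ is interior to $\conv(V\cap F)$ and $H_d(\sC(F))$ is one-dimensional. A triangulation of $\conv(V\cap F)$ then gives a relative cycle on which $\deg_F$ is the constant~$1$.

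Let $\sC^j(F)$ be the subcomplex generated by the $\sigma$ of affine dimension at most $j$, and let $\sG(F)=\sC(F)/\sC^{d-1}(F)$. Then
\begin{equation}\label{eq_graded}
  \sC^j(F)/\sC^{j-1}(F)=\bigoplus_{F'\subseteq F,\ \dim F'=j}\sG(F').
\end{equation}
Every $d$-chain of $\sG(F)$ is a cycle, and $\deg_F$ is defined on $H_d(\sG(F))$.

\emph{Step 2: $H_i(\sG(F))=0$ for $i>d$, and $\deg_F$ is injective on $H_d(\sG(F))$.}
We use induction on $d$, the case $d=0$ being Step~1. By~\eqref{eq_graded} and the induction hypothesis, $H_i(\sC^j(F))=0$ whenever $j<d$ and $i>j$. The first claim now follows from Step~1 and the exact sequence
\[
  H_i(\sC(F))\longrightarrow H_i(\sG(F))\overset{\partial}{\longrightarrow}H_{i-1}(\sC^{d-1}(F)).
\]
For the second, let $z\in H_d(\sG(F))$ satisfy $\deg_Fz=0$. As $H_{d-1}(\sC^{d-2}(F))=0$, the class $\partial z$ is determined by its components $z_{F'}\in H_{d-1}(\sG(F'))$, where $F'$ runs over the flats of dimension $d-1$ in $F$. Checking on a single simplex shows that $\deg_{F'}z_{F'}$ is the jump of $\deg_Fz$ across $F'-x$, up to a sign fixed by the orientations. This jump is zero, so $z_{F'}=0$ by induction. Hence $z$ comes from $H_d(\sC(F))$, and Step~1 gives $z=0$.

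Now take $F=\R^n$ and orient each $T$ positively. By Step~2 the chain $\sum_{T\ni x}u_TT$ agrees with a boundary in the abstract simplex on $V$, apart from terms which do not span $\R^n$ or whose hull misses $x$. The coefficients of the spanning terms of that boundary form the required element of $N$. For the last statement, apply this to the difference between a non-negative expansion of $\tau_xg$ and the tangent of any expansion of $g$.
\end{proof}

\begin{theorem}\label{thm_main}
Let $V$ be any finite set affinely spanning $\R^n$. The following conditions on a function $f$ are equivalent.
\begin{enumerate}
\item[(a)] $f$ is a full mixture on $V$.
\item[(b)] $f$ is a piecewise polynomial whose algebraic vertices lie in $V$, and $\tau_xf\in K_x^\circ$ for every $x\in P$.
\item[(c)] $f=\sum_{T\in\cT}q_T\one_T$, where each polynomial $q_T$ is strictly positive on $T$.
\end{enumerate}
When they hold, every sufficiently large $k$ can be used in {\rm(a)}.

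Moreover, $f\in\cL$ is a uniform limit of elements of $\cC$ if and only if it has no obstruction. In that case $f+\eps\one_P$ is a full mixture for every $\eps>0$.
\end{theorem}
\begin{proof}
Assume (a). Since $\one_P\in\cC_k$ and all coefficients of $f$ are positive, $f-\eps\one_P\in\cC_k$ for some $\eps>0$. Lemma~\ref{lem_necessary} and~\eqref{eq_interior} give (b).

Assume (b), and write $f=\sum_Tq_T\one_T$ with polynomials of arbitrary sign. For $x\in P$ we have $\tau_xf=\sum_{T\ni x}b_T\tau_x\one_T$ with all $b_T>0$. By Lemma~\ref{lem_extend} the numbers $b_T-q_T(x)$ extend to a relation $u^x\in N$. Choose a neighbourhood of $x$ which misses every $T$ not containing $x$, and on which $q_T+u^x_T>0$ for every $T$ containing $x$. Finitely many of these neighbourhoods cover $P$. Averaging the $u^x$ with a subordinate partition of unity gives a continuous map $u\colon P\to N$ with
\[
  q_T(y)+u_T(y)>0\qquad\text{for all }T\in\cT,\ y\in T.
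\]
By compactness and the Weierstrass theorem, we can replace $u$ by a polynomial map into $N$ while keeping these inequalities. Expanding $u$ in a basis of $N$ shows that $\sum_Tu_T(y)\one_T(y)=0$ almost everywhere. So $f=\sum_T(q_T+u_T)\one_T$, which is (c).

Assume (c), and let $h$ be the sum of the $M_\sigma$ over all spanning $\sigma\in\{0,1\}^m$. As $h\in\cL$, the function $f-\eps h$ also satisfies (c) for small $\eps>0$. By P\'olya's theorem it lies in $\cC_k$ for all large $k$. Repeated use of~\eqref{eq_raise} with $\ell=1$ writes $M_\sigma$ as a strictly positive combination of all the $M_\alpha$, $\alpha\in A_k(m)$, with the same support as $\sigma$. Adding $\eps h$ back gives (a).

Finally, uniform convergence of functions implies uniform convergence of their tangents, and $K_x$ is closed. So by Lemma~\ref{lem_necessary} a uniform limit $f\in\cL$ of elements of $\cC$ has no obstruction. Conversely, if $f$ has no obstruction then $f+\eps\one_P$ satisfies (b) by~\eqref{eq_interior}.
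\end{proof}

If $f$ is continuous on $P$ then $\tau_xf=f(x)\tau_x\one_P$. So P\'olya's theorem extends unchanged to continuous splines: \emph{every linear combination of simplex splines with knots in $V$ which is continuous and positive on $P$ is a full mixture on $V$.}

For step densities we can measure the cost of an obstruction. Put
\[
  E_k(g)=\inf_{h\in\cC_k}\|g-h\|_1.
\]
Up to a constant factor this is the total variation distance from a density $g$ to the models on $V$ indexed by $A_k(m)$. From now on $c$ and $C$ denote positive constants which may depend on $g$ and $V$, and may change from line to line.

\begin{theorem}\label{thm_rates}
Let $g\in\cS$ be a probability density and let $\Gamma$ be its set of obstructions, which is a union of cells. The following hold for all large $k$.
\begin{enumerate}
\item If $\Gamma$ is empty, then $g+Ce^{-ck}\one_P\in\cC_k$, and so $E_k(g)\leq Ce^{-ck}$. If in addition the support of $g$ contains no $T\in\cT$, then $E_k(g)\geq e^{-Ck}$.
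\item If $\Gamma$ is non-empty and has codimension $r$, then
\[
  c\,k^{-r}\leq E_k(g)\leq C\,k^{-r/2}.
\]
\item Let $\Gamma$ be non-empty. If it consists of extreme points of $P$, then $r=n$ and $E_k(g)\asymp k^{-n}$. If $n=2$, then $r=2$ and $E_k(g)\asymp k^{-1}$.
\end{enumerate}
\end{theorem}

So both exponents in (2) are attained. After normalisation, the function $G$ of Section~\ref{section_space} has error of order $k^{-3}$, and the alternate triangles of the hexagon have error of order $k^{-1}$.

Our last result concerns unmixing. Griffin's theorem approximates an arbitrary law of $Z$, but perturbs the law of $X$ in doing so. Theorem~\ref{thm_main} lets us remove the perturbation exactly.

\begin{theorem}\label{thm_latent}
Let the probability density $f$ be a full mixture on $V$. Let $\nu$ be any probability measure on $\Delta^{m-1}$ whose image under $V$ has density $f$. Then there is a sequence of simplicial mixture models on $V$, each with density exactly $f$, whose latent laws converge weakly to $\nu$.
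\end{theorem}

All of these models have the same likelihood on every dataset, also after Gaussian noise is added. So when $k$ is unrestricted, the simplicial structure places no weakly closed constraint on the mixing coefficients beyond the equation $X=VZ$.

\section{Discussion}
\label{section_discussion}
We now compare these results with the closest earlier work, and record the origins of the methods.

The models, their nesting and their weak density are due to Griffin~\cite{griffin}. Nguyen and Gupta~\cite{ng} use the same shift identity to study identifiability of Dirichlet mixtures on one simplex. Chakraborty and Nguyen~\cite{cn} study mixtures of measures on low-dimensional affine spaces. These two papers concern recovering the components of a mixture. We know of no earlier description of the distributions that simplicial mixture models produce.

For a single polynomial, P\'olya's theorem was extended to convex polytopes by Handelman~\cite{handelman}. Degree raising for splines in one variable was studied by Cohen, Lyche and Schumaker~\cite{cls}. Plaumann~\cite{plaumann} gives sum of squares certificates for positive continuous piecewise polynomials on a fixed simplicial complex. In those settings the underlying pieces do not cross. Here a density need not be piecewise polynomial on any triangulation with vertices in $V$, and positivity alone can fail to give a certificate. Passing from local to global certificates on a compact set is a familiar theme in real algebra, see~\cite{bss}. What Lemmas~\ref{lem_necessary} and~\ref{lem_extend} add is that the tangent is exactly the local information required.

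Gravin, Pasechnik, Shapiro and Shapiro~\cite{gpss} and Akopyan, B\'ar\'any and Robins~\cite{abr} determine the vertices needed for a \emph{signed} decomposition into simplices, and we use their answer as our linear condition. Proposition~\ref{prop_plane}(2) is a counterpart for positive decompositions in the plane. The pyramid of Section~\ref{section_space} shows that there is no such smallest set in $\R^3$.

The linear algebra of the simplices and chambers of a point configuration is developed by de~Loera, Ho\c{s}ten, Santos and Sturmfels~\cite{dhss}, and Lemma~\ref{lem_extend} belongs to that circle of ideas. The five overlapping triangles of the pentagram appear there in a fractional triangulation. That work concerns non-degenerate simplices, the case $k=n$.

The two length scales $k^{-1}$ and $k^{-1/2}$ behind Theorem~\ref{thm_rates} are familiar from Lorentz's work on polynomials with positive coefficients~\cite{lorentz}. The two-stage sampling in Appendix~\ref{section_rates} is a probabilistic form of the subdivision of Bernstein polynomials.

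\section{Conclusions}
\label{section_final}
We have characterised the simplicial mixture models with positive weights on an arbitrary vertex set. In the presence of an arbitrarily small uniform background, degenerate simplices overcome every global obstacle to a positive decomposition. They overcome no local one. This decides when a vertex is needed, and shows that a vertex which is needed can still be undetermined.

Two things are left open. We have not characterised the elements of $\cC$ that are not full mixtures. No local test can do so: the pentagram function agrees near each point with an element of $\cC_2$, but it is not in $\cC$ because its support contains no $T\in\cT$. We have also not determined the exact exponent in Theorem~\ref{thm_rates}(2) outside the cases in part~(3).

\appendix

\section{Rates of Convergence}
\label{section_rates}
This appendix proves Theorem~\ref{thm_rates}. All the upper bounds come from one construction, in which the partition of unity of Section~\ref{section_main} is replaced by random sampling. We use Bernstein's inequality in the following form. If $\Ybar$ is the mean of $d$ independent random vectors in a fixed bounded set, each with total variance at most $\sigma^2$, then
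\begin{equation}\label{eq_bernstein}
  \PP\bigl(|\Ybar-\E\Ybar|\geq t\bigr)\leq C\exp\Bigl(-\frac{c\,d\,t^2}{\sigma^2+t}\Bigr),\qquad t>0.
\end{equation}

\subsection{Constructing the mixtures}
Call $a\in\R^\cT$ an \emph{expansion} if $\sum_Ta_T\one_T=g$. Put $b(y)=\min(1,\dist(y,\Gamma))$, with $b=1$ if $\Gamma$ is empty.

\begin{lemma}\label{lem_select}
There are $\delta\in(0,1)$ and a map $y\mapsto a(y)$ from $\R^n$ to a finite set of expansions, such that $a_T(y)\geq0$ whenever $\dist(y,T)<\delta b(y)$.
\end{lemma}
\begin{proof}
Let $\mathcal U(y)$ be the family of simplices with $\dist(y,T)<\delta b(y)$. If it is empty, any expansion will do. Otherwise its members have a common point, provided $\delta$ is small, by compactness and the finiteness of $\cT$. For a family of polytopes with a common point, Hoffman's bound~\cite{hoffman} gives $\dist(y,\bigcap T)\leq C\max_T\dist(y,T)$. So for small $\delta$ there is a common point $x$ with $|x-y|<b(y)$, and this $x$ is not an obstruction. Lemma~\ref{lem_extend} gives an expansion which is non-negative on $\mathcal U(y)$. Fix one for each of the finitely many families that occur.
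\end{proof}

Choose an $n$-simplex $\Omega\supseteq P$. For $y\in\Omega$, draw $d$ independent vertices of $\Omega$, with probabilities the barycentric coordinates of $y$. Let $\Ybar$ be their mean, so that $\E_y\Ybar=y$. If $\phi\geq0$, then $y\mapsto\E_y\phi(\Ybar)$ is a non-negative combination of products of $d$ barycentric coordinates. By~\eqref{eq_raise}, multiplication by this polynomial maps $\cC_k$ into $\cC_{k+d}$.

Write $a_T=a_T^+-a_T^-$ for the positive and negative parts. Then
\[
  h(y)=\sum_T\E_y\bigl[a_T^+(\Ybar)\bigr]\one_T(y)
\]
lies in $\cC_{n+d}$, and $h-g$ is the same sum with $a_T^-$ in place of $a_T^+$. If $y\in T$ and $|\Ybar-y|<\delta b(y)/2$, then $b(\Ybar)>b(y)/2$, so $a_T(\Ybar)\geq0$ by Lemma~\ref{lem_select}. Hence on $P$
\begin{equation}\label{eq_error}
  0\leq h(y)-g(y)\leq C\,\PP_y\bigl(|\Ybar-y|\geq\delta b(y)/2\bigr)\leq Ce^{-cd\,b(y)^2}.
\end{equation}
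If $\Gamma$ has codimension $r$, it lies in finitely many affine subspaces of that codimension. Integrating gives $\|h-g\|_1\leq Cd^{-r/2}$, the upper bound in (2).

Suppose that $\Gamma$ is empty. Put $q_T(y)=\E_ya_T(\Ybar)$, so that $g=\sum_Tq_T\one_T$. For $y\in T$ each draw can be made in two stages. First choose a vertex $v$ of $T$ using the coordinates of $y$ in $T$. Then choose a vertex of $\Omega$ using the coordinates of $v$ in $\Omega$. Conditioning on the vector $\beta$ of counts at the first stage gives
\[
  q_T=\sum_{|\beta|=d}\E\bigl[a_T(\Ybar)\mid\beta\bigr]\,B^T_\beta .
\]
Given $\beta$, the vector $\Ybar$ is distributed as a mean of independent vectors, and its expectation lies in $T$. By~\eqref{eq_bernstein} and Lemma~\ref{lem_select}, every coefficient is at least $-Ce^{-cd}$. So $g+Ce^{-cd}\sum_T\one_T\in\cC_{n+d}$, and~\eqref{eq_unit} gives the first claim of (1).

Now suppose that $\Gamma$ is a non-empty set of extreme points of $P$. For each $v\in\Gamma$ we may choose $\Omega$ to have $v$ as a vertex; call the resulting function $h_v$. A single draw then differs from $v$ with probability at most $C|y-v|$, so its variance is at most $C|y-v|$. Near $v$ we have $b(y)=|y-v|$, and~\eqref{eq_bernstein} improves~\eqref{eq_error} to
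\[
  0\leq h_v(y)-g(y)\leq Ce^{-cd|y-v|}.
\]
Using any fixed $\Omega$, let $\phi_v(y)$ be the probability that $v$ is the point of $\Gamma$ nearest to $\Ybar$, with ties broken by a fixed rule. Then $\sum_v\phi_v=1$ and $h=\sum_v\phi_vh_v\in\cC_{n+2d}$. In a small fixed neighbourhood of $v$, every other $\phi_{v'}$ is at most $Ce^{-cd}$. Outside these neighbourhoods, every $h_v-g$ is at most $Ce^{-cd}$. Integrating gives $\|h-g\|_1\leq Cd^{-n}$, the upper bound in the first case of (3).

\subsection{The exponential lower bound}
Suppose that the support of $g$ contains no $T$, so that each $T$ contains an open cell where $g=0$. On each face of $\Delta^{m-1}$ whose vertices span $\R^n$, the preimage of these cells is open and non-empty. It contains a set of positive volume on which all coordinates belonging to the face are at least some $\eta>0$. For $\alpha\in A_k(m)$ supported on exactly that face, the Dirichlet density is at least $\eta^k$ on this set. Thus every $h\in\cC_k$ satisfies
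\[
  \|g-h\|_1\geq\int_{\{g=0\}}h\geq e^{-Ck}\int h.
\]
Since also $\|g-h\|_1\geq1-\int h$, this completes the proof of (1).

\subsection{The polynomial lower bound}
Let $\sigma\subseteq\Gamma$ be a cell of codimension $r$. Suppose that $h_k\in\cC_k$ and $k^r\|h_k-g\|_1\to0$ along a subsequence, and put $d=k-n$. Let $\gamma$ be an open cell with $\sigma$ in its closure. Write $h_{k,\gamma}$ for the polynomial equal to $h_k$ on $\gamma$, and $g_\gamma$ for the value of $g$ there. With $x\in\sigma$ and $w\in\gamma$ independent and uniform, define
\[
  H_k(s)=(1+s)^d\;\E\,h_{k,\gamma}\Bigl(\frac{x+sw}{1+s}\Bigr).
\]
By Lemma~\ref{lem_necessary} this is a polynomial in $s$ with non-negative coefficients. It is therefore increasing and convex for $s\geq0$, and
\begin{equation}\label{eq_convex}
  2H_k(s)-H_k(2s)\leq H_k(0)\leq H_k(s).
\end{equation}

For $0<s\leq1$ the point $(x+sw)/(1+s)$ lies in $\gamma$ and has density at most $Cs^{-r}$. Indeed its component normal to $\sigma$ obeys this bound, and given $w$ its component along $\sigma$ has bounded density. It follows that $H_k(t/d)\to e^tg_\gamma$ for each fixed $t>0$. By~\eqref{eq_convex}, all limit points of $H_k(0)$ lie between $(2e^t-e^{2t})g_\gamma$ and $e^tg_\gamma$. Letting $t\to0$ gives $H_k(0)\to g_\gamma$.

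This holds for every $\gamma$ adjacent to $\sigma$. So the average of $\tau_xh_k$ over $x\in\sigma$ converges to the common tangent of $g$ at the points of $\sigma$. These averages lie in the closed cone $K_x$, which is the same for all $x\in\sigma$. This contradicts $\sigma\subseteq\Gamma$, and completes the proof of (2) and of the first case of (3).

\subsection{The sharp lower bound in the plane}
Let $n=2$. By Section~\ref{section_plane} every obstruction of $g\geq0$ is a triple point, so $r=2$. Place one obstruction at the origin, so that $0\notin V$ and $c_0(g)<0$. Suppose that $h_k\in\cC_k$ and $k\|h_k-g\|_1\to0$ along a subsequence. We will split $h_k$ into pieces, each almost convex in one direction.

Write $h_k$ as the image under $V$ of a non-negative combination $\nu_k$ of the laws $\Dir(\alpha)$, with $\alpha\in A_k(m)$ spanning. For $i<j$ put
\[
  \chi_{ij}(z)=\frac{z_i^2z_j^2}{D(z)},\qquad D(z)=\sum_{i<j}z_i^2z_j^2,
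\]
and let $h_{k,ij}\geq0$ be the density of the image of $\chi_{ij}\nu_k$. These functions sum to $h_k$. Fix a closed disc $O$ about the origin which misses $V$. On its preimage in $\Delta^{m-1}$, the function $D$ is bounded away from zero.

Let $\partial$ be the derivative along $e_i-e_j$, and $\partial_{ij}$ the derivative along $v_i-v_j$. Only those $\alpha$ with $\alpha_i,\alpha_j\geq1$ contribute to $h_{k,ij}$. If $\rho$ is the density of such a $\Dir(\alpha)$ on its face, then above $O$
\[
  \partial^2(\chi_{ij}\rho)\geq\chi_{ij}\rho\;\partial^2\log(\chi_{ij}\rho)
  =-\chi_{ij}\rho\Bigl(\frac{\alpha_i+1}{z_i^2}+\frac{\alpha_j+1}{z_j^2}+\partial^2\log D\Bigr)
  \geq-Ck\rho.
\]
Lines in the direction $e_i-e_j$ leave the face where $z_i=0$ or $z_j=0$, and there $\chi_{ij}\rho$ vanishes to second order. So we can integrate by parts twice against $\psi(Vz)$, for a smooth $\psi\geq0$ supported inside $O$, with no boundary terms. Summing over $\alpha$ gives, in the sense of distributions inside $O$,
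\begin{equation}\label{eq_semiconvex}
  \partial_{ij}^2h_{k,ij}\geq-Ck\,h_k.
\end{equation}

Choose $t_k>0$ with $kt_k^2\to0$ and $t_k^{-2}\|h_k-g\|_1\to0$. Then $h_k(t_ky)\to\tau_0g(y)$ locally in $L^1$. Along a further subsequence the functions $h_{k,ij}(t_ky)$ converge vaguely to non-negative measures $R_{ij}$ on $\R^2$. These sum to $\tau_0g$, so they are bounded functions. By~\eqref{eq_semiconvex} they satisfy $\partial_{ij}^2R_{ij}\geq0$. A bounded convex function on a line is constant, so mollifying shows that $\partial_{ij}R_{ij}=0$.

Collecting parallel directions gives $\tau_0g=\sum_LR_L$. Here $L$ runs over the lines through $0$ parallel to an edge, and $R_L\geq0$ is bounded and invariant under translation along $L$. Let $J_L$ be the half-plane term of~\eqref{eq_normal} with boundary $L$, or zero if there is none. Then
\[
  \sum_L(R_L-J_L)=c_0(g).
\]
Fix $L$ and differentiate once along each of the other lines. This shows that $R_L-J_L$, a function of one variable, is a polynomial. As it is bounded it is constant. The constant is non-negative because $J_L$ vanishes on a half-plane. So $c_0(g)\geq0$, a contradiction. Hence $E_k(g)\geq c/k$, and Theorem~\ref{thm_rates} is proved.

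\section{The Latent Distribution}
\label{section_latent}
We prove Theorem~\ref{thm_latent}. The idea is to approximate most of $\nu$ away from the jumps of $f$, and then to represent what is left of $f$ exactly.

Choose $\eps>0$ with $f-\eps\one_P\in\cC$. Let $P^\circ$ be the union of the open cells, on which $f$ is continuous and at least $\eps$. Fix $0<\delta<\frac12$ and a compact set $A\subset P^\circ$ with $\int_Af>1-\delta$. Let $\nu_0$ be the restriction of $\nu$ to the preimage of $A$.

Let $W$ have a continuous density with compact support in the interior of $\Delta^{m-1}$. Let $\nu_t$ be the image of the product of $\nu_0$ and the law of $W$ under $(z,w)\mapsto(1-t)z+tw$. For $0<t<1$ it has a continuous density, and $\nu_t\to\nu_0$ weakly as $t\to0$. Its image under $V$ has density
\[
  (1-t)^{-n}\,\E\,(f\one_A)\Bigl(\frac{y-tVW}{1-t}\Bigr).
\]
For small $t$ this is supported in a compact subset of $P^\circ$, and by uniform continuity it is at most $(1+\delta)f$. Fix such a $t$. Let $\rho$ be the density of $(1-2\delta)\nu_t$ and $f'$ the density of its image, so that $f'\leq(1-\delta)f$.

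The Bernstein approximations $\rho_j$ of $\rho$ on $\Delta^{m-1}$ are non-negative combinations of Dirichlet densities with positive integer parameters, and they converge uniformly to $\rho$. Their images $f_j$ lie in $\cC$. They converge uniformly to $f'$, since
\[
  |f_j-f'|\leq C\|\rho_j-\rho\|_\infty\,M_{(1,\dots,1)}.
\]

We check that $f-f_j\in\cL$ satisfies condition (b) of Theorem~\ref{thm_main} for large $j$. At $x\in P^\circ$ its tangent is a constant which is at least $\delta\eps-\|f_j-f'\|_\infty>0$. At $x\in P\setminus P^\circ$ the function $f'$ vanishes nearby, so $\|\tau_xf_j\|_\infty\leq\|f_j-f'\|_\infty$. Now $\tau_xf_j\in K_x$, the point $\eps\tau_x\one_P$ is in the relative interior of $K_x$, and there are only finitely many cells. So for large $j$ we have $\eps\tau_x\one_P-\tau_xf_j\in K_x^\circ$ at all these points simultaneously. Adding $\tau_x(f-\eps\one_P)\in K_x$ gives (b).

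Hence $f-f_j$ is the image of a non-negative combination of Dirichlet laws, whose total mass is at most $3\delta+o(1)$. Add this combination to $\rho_j$, and raise both to a common dimension $k$, which does not change them as measures. The result is the latent law of a simplicial mixture model with density exactly $f$. It differs from $\nu_t$ by $O(\delta)+o(1)$ in total variation, and $\nu_0$ differs from $\nu$ by at most $\delta$. Taking $\delta$ small, then $t$ small and then $j$ large proves the theorem.

\end{document}
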